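# Codimension-one partitioning: explicit error bounds, and asymptotic near-optimality for smooth responses

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The CORPUS algorithm of Sullivan, Topcu, McKerns and Owhadi bounds a probability of failure by recursively bisecting an $n$-dimensional input box and applying McDiarmid's inequality on the pieces. Its authors proved that the bound converges when the response is continuous. We strengthen this to an explicit error estimate that holds at every iteration, for every continuous response and every product measure on a compact box (Theorem 4.1).

We then compare CORPUS with the best partition into $N$ products of intervals. Here we assume uniform inputs, $n\ge2$, and a $C^1$ response whose gradient does not vanish on the failure surface and for which an explicit surface integral $J$ is positive. As $N\to\infty$, the least possible error is of order $\sqrt n\,J^{n/(n-1)}N^{-1/(n-1)}$, with upper and lower constants that both tend to $\sqrt{\pi/8}$ as $n\to\infty$ (Theorem 5.2). For every such response, CORPUS is asymptotically within an absolute constant factor of this optimum. The worst-case factor tends to $1.1241\ldots$ as $n\to\infty$ (Theorem 5.3).

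## 1. INTRODUCTION

In [1], Sullivan, Topcu, McKerns and Owhadi refined the certification method of [2]. To bound the probability $\mu[f\le\theta]$ that a response $f$ of $n$ independent inputs fails, they partition the input space into boxes and use McDiarmid's inequality [3] on each box. Their algorithm, CORPUS, bisects every undecided box in the direction of its largest McDiarmid subdiameter. Their main theorem [1, Theorem 4.1] states that the resulting upper bounds converge to $\mu[f\le\theta]$ if $f$ is continuous. It gives no rate and no comparison with other partitions. Finding the best partition of a given cardinality is posed as an open problem in [1, Section 6.3].

We first prove a quantitative form of that theorem under the same continuity hypothesis. Our main results then concern uniform inputs, $n\ge2$, and $C^1$ responses with non-vanishing gradient on the surface $\Sigma=[f=\theta]$. Let $\nu$ be the unit normal to $\Sigma$, and suppose that

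$$J=\int_\Sigma|\nu_1\cdots\nu_n|^{1/n}\,d\mathscr H^{n-1}$$

is positive. If first $N\to\infty$ and then $n\to\infty$, the best partition into $N$ products of intervals overestimates the probability of failure by

$$\Big(\sqrt{\pi/8}+o(1)\Big)\sqrt n\,J^{n/(n-1)}N^{-1/(n-1)}.$$

In the same limit, the unmodified CORPUS algorithm exceeds this optimum by at most the factor $1.1241\ldots$, and no smaller factor is valid for all such responses. In every dimension $n\ge2$, its asymptotic loss is bounded by one absolute constant. The competing partitions need not be dyadic or tree-structured, and their boxes may have any size and aspect ratio.

The closest earlier result on rates is due to Bernard, Cohen, Guyader and Malrieu [4]. For Lipschitz responses that satisfy a level set condition, they enclose the probability of failure to within $O(N^{-1/(n-1)})$ using dyadic cubes and $N$ point evaluations. They also show that this exponent is optimal in the worst case over that class. The exponent is therefore not new. What we add is optimality for each individual response, the functional $J$, and the sharp limiting constants. Our measure of cost is the number of boxes, as in [1], and a box is more expensive than a point evaluation. The related problem of approximating level sets is studied in [5]. Sharper inequalities for a single box are given in [6, 7].

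Splitting in the direction of greatest variation is a standard rule in interval branch-and-bound methods [8]. In approximation theory, Cohen and Mirebeau showed that a product of partial derivatives governs piecewise constant approximation on rectangles [9]. Mirebeau obtained an asymptotically optimal error estimate for a greedy bisection of planar rectangles [10, Section 9.4]; see [11] for triangles. We borrow from these works the principle that greedy bisection finds the right local aspect ratio. Our lower bound needs a different argument, because a very large box can have a very small error.

## 2. NOTATION AND BACKGROUND

After rescaling, the compact input box is $\mathscr X=[0,1]^n$. It carries a product probability measure $\mu$, and $\lambda$ denotes Lebesgue measure. The response $f:\mathscr X\to\mathbb R$ is continuous and non-constant.

In this paper a *box* is a product of intervals, and a *partition* is a finite partition of $\mathscr X$ into boxes. Products of arbitrary measurable sets, which [1] also allows, are not considered. Boxes of measure zero contribute nothing to the bounds below.

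The *subdiameter* $\mathscr D_j[f|A]$ is the supremum of $|f(x)-f(y)|$ over points $x,y\in A$ that differ only in coordinate $j$. It is non-decreasing in $A$. Write

$$m_A:=\mathbb E[f|A],\qquad D_A:=\Big(\sum_j\mathscr D_j[f|A]^2\Big)^{1/2},\qquad b(t):=\exp(-2t_+^2).$$

Changing one coordinate at a time gives

$$\sup_Af-\inf_Af\le\sum_j\mathscr D_j[f|A]\le\sqrt n\,D_A.\tag{1}$$

**Theorem 2.1** (McDiarmid's inequality in exponential form: [3, 12]). *For every box $A$ of positive measure and every $s\in\mathbb R$,*

$$\mathbb E\big[e^{s(f-m_A)}\,\big|\,A\big]\le e^{s^2D_A^2/8}.\tag{2}$$

*Consequently, the conditional variance of $f$ is at most $D_A^2/4$. If $D_A>0$, each of the events $[\pm(f-m_A)\ge t]$ has conditional probability at most $b(t/D_A)$.*

A box is *safe* if $\inf_Af>\theta$, *failing* if $\sup_Af\le\theta$, and *mixed* otherwise. The bound of [1, (12)] for a partition $\mathscr A$ is

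$$\widetilde{\mu_{\mathscr A}}[f\le\theta]=\sum_{A\text{ failing}}\mu(A)+\sum_{A\text{ mixed}}\mu(A)\,b\Big(\frac{m_A-\theta}{D_A}\Big).\tag{3}$$

Its error is $\operatorname{Err}(\mathscr A):=\widetilde{\mu_{\mathscr A}}[f\le\theta]-\mu[f\le\theta]$. This is the sum over the mixed boxes of

$$\operatorname{err}(A):=\mu(A)\,b\Big(\frac{m_A-\theta}{D_A}\Big)-\mu(A\cap[f\le\theta])\ge0.\tag{4}$$

For vectors, $\|\cdot\|$ is the Euclidean norm.

## 3. THE ERROR ON A SINGLE BOX

Our method is to compare $\operatorname{err}(A)$ with an integral over $A$. Such comparisons can be summed without knowing how the boxes fit together.

**Proposition 3.1** (two-sided error bounds). *Let $A$ be mixed, $R\ge D_A$ and $\delta>0$. Then*

$$\operatorname{err}(A)\le\mu(A\cap[\theta<f\le\theta+\delta])+\mu(A)e^{-\delta^2/R^2},\tag{5}$$

$$\operatorname{err}(A)\le\sqrt e\int_Ae^{-2(f-\theta)^2/R^2}\,d\mu,\tag{6}$$

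$$\operatorname{err}(A)\ge e^{-4n}\mu(A\cap[f>\theta]).\tag{7}$$

All proofs are collected in the Appendix. Unlike [1, Proposition 3.2], the upper bounds involve only the Euclidean norm of the subdiameters, and not their sum.

## 4. EXPLICIT ERROR BOUNDS FOR CORPUS

**CORPUS algorithm** [1]. Start from a partition $\mathscr A(0)$. To obtain $\mathscr A(k+1)$, keep the safe and failing boxes of $\mathscr A(k)$. Bisect each mixed box $A$ at its midpoint, in a direction $j$ that maximizes $\mathscr D_j[f|A]$. Ties are broken arbitrarily.

Unless stated otherwise, $\mathscr A(0)=\{\mathscr X\}$. We write $N_k:=\#\mathscr A(k)$.

Let $\omega_j(t)$ be the supremum of $|f(x)-f(y)|$ over points that differ only in coordinate $j$, and there by at most $t$. List the numbers $\omega_j(2^{-m})$, for $1\le j\le n$ and integers $m\ge0$, from the largest downwards and with multiplicity, as $\tau_0\ge\tau_1\ge\cdots$. Set

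$$R_k:=\Big(\sum_{j=1}^n\min\{\omega_j(1),\tau_k\}^2\Big)^{1/2}.\tag{8}$$

**Theorem 4.1** (error at every iteration). *Let $f$ be continuous and non-constant, $\mu$ any product probability measure, and $\mathscr A(0)$ any partition. For all $k\ge0$ and $\delta>0$,*

$$\operatorname{Err}(\mathscr A(k))\le\mu[\theta<f\le\theta+\delta]+e^{-\delta^2/R_k^2},\tag{9}$$

$$\operatorname{Err}(\mathscr A(k))\le\sqrt e\;\mathbb E\big[e^{-2(f-\theta)^2/R_k^2}\big].\tag{10}$$

Uniform continuity gives $R_k\to0$. Thus (9) with $\delta=\sqrt{R_k}$ recovers the convergence theorem of [1] in this setting. The algorithm does not need to know the moduli $\omega_j$.

**Corollary 4.2** (Lipschitz responses). *Let $n\ge2$ and $\mu=\lambda$. Suppose that $\omega_j(t)\le L_jt$ and $\lambda[|f-\theta|\le t]\le Mt$ for all $t>0$, where every $L_j>0$. With $\bar L:=(L_1\cdots L_n)^{1/n}$,*

$$\limsup_{k\to\infty}N_k^{1/(n-1)}\operatorname{Err}(\mathscr A(k))\le2.1\sqrt n\,M\bar L\,(5nM\bar L)^{1/(n-1)}.\tag{11}$$

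*If $L_j\le j^{-p}$ for some $p>1/2$, then $\operatorname{Err}(\mathscr A(k))\le C_pM(k+1)^{1/2-p}$ for all $k$, where $C_p$ depends only on $p$.*

The corresponding constant in [4, Theorem 2.2] is $8(ML')^{n/(n-1)}$, where $L'$ is the Lipschitz constant for the supremum norm. For an affine response with slopes $\pm L_j$, we have $L'=\sum_jL_j\ge n\bar L$. Subject to the difference in cost noted above, (11) replaces the leading factor $n$ by $\sqrt n$, and the arithmetic mean of the slopes by their geometric mean.

## 5. OPTIMAL PARTITIONS

From now on $n\ge2$ and $\mu=\lambda$. Call $(f,\theta)$ *regular* if $f$ is $C^1$ on a neighbourhood of $\mathscr X$ and $\nabla f\ne0$ on $\Sigma:=\{x\in\mathscr X:f(x)=\theta\}$. Define

$$G:=|\partial_1f\cdots\partial_nf|^{1/n},\qquad d\sigma:=\frac{d\mathscr H^{n-1}}{|\nabla f|}\ \text{ on }\Sigma,\qquad J:=\int_\Sigma G\,d\sigma,\qquad\Lambda:=\sqrt n\,J^{n/(n-1)}.\tag{12}$$

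This is the $J$ of the introduction, so it depends only on $\Sigma$. It is positive as soon as all the partial derivatives are non-zero at one point of $\Sigma$ interior to $\mathscr X$. Two numerical constants will appear:

$$c_0:=\sqrt{\pi/8},\qquad\rho:=\max_{0\le u\le1}\sqrt{(1+3u)4^{-u}}=\Big(\frac{3\cdot4^{1/3}}{e\log4}\Big)^{1/2}=1.1241\ldots\tag{13}$$

The number $\rho^2$ is Specht's bound [13] for the ratio of the arithmetic to the geometric mean of numbers in $[1,4]$.

Every mixed box of $\mathscr A(k)$ has volume $2^{-k}$. Put $s_k:=2^{-k/n}$ and

$$\Delta_k(x):=s_k^{-1}\inf\Big\{\Big(\sum_j4^{-m_j}|\partial_jf(x)|^2\Big)^{1/2}:\ m\in\mathbb Z^n,\ \sum_jm_j=k\Big\}.\tag{14}$$

Thus $s_k\Delta_k(x)$ is the least McDiarmid diameter of the linearization of $f$ at $x$ over dyadic shapes of volume $2^{-k}$. The same minimization occurs in integer bit allocation [14]. The function $\Delta_k$ depends only on $k$ modulo $n$. We show in the Appendix that it is continuous and that

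$$\sqrt n\,G\le\Delta_k\le\rho\sqrt n\,G.\tag{15}$$

**Proposition 5.1** (asymptotics of CORPUS). *There are numbers $0\le\varepsilon_n\le3$, with $\varepsilon_n\to0$, such that every regular $(f,\theta)$ in dimension $n$ satisfies*

$$\limsup_{k\to\infty}\Big|\frac{\operatorname{Err}(\mathscr A(k))}{s_k}-c_0\int_\Sigma\Delta_k\,d\sigma\Big|\le\varepsilon_n\sqrt n\,J,\tag{16}$$

$$\limsup_{k\to\infty}N_ks_k^{n-1}\le6nJ.\tag{17}$$

Let $\operatorname{Opt}(N)$ be the infimum of $\operatorname{Err}(\mathscr A)$ over all partitions with at most $N$ boxes.

**Theorem 5.2** (error of the best partition). *There are constants $\alpha_n,\alpha_n'\in(0,\infty)$, depending only on $n\ge2$ and both tending to $c_0$ as $n\to\infty$, with the following property. For uniform inputs and every regular $(f,\theta)$ with $J>0$,*

$$\alpha_n\Lambda\le\liminf_{N\to\infty}N^{1/(n-1)}\operatorname{Opt}(N)\le\limsup_{N\to\infty}N^{1/(n-1)}\operatorname{Opt}(N)\le\alpha_n'\Lambda.\tag{18}$$

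The upper bound is attained by running CORPUS from suitably chosen initial partitions. For the lower bound, we construct one test function whose integral over any box is essentially at most the error of that box, plus a small fixed charge per box. It is obtained by approximately undoing a Gaussian convolution, as in Wiener's Tauberian method [15].

**Theorem 5.3** (near-optimality of CORPUS). *For $n\ge2$, uniform inputs and $\mathscr A(0)=\{\mathscr X\}$, let*

$$\Gamma_n:=\sup\ \limsup_{k\to\infty}\frac{\operatorname{Err}(\mathscr A(k))}{\operatorname{Opt}(N_k)}.$$

*The supremum is over all regular $(f,\theta)$ with $J>0$ and all ways of breaking ties. Then*

$$\sup_{n\ge2}\Gamma_n<\infty\qquad\text{and}\qquad\lim_{n\to\infty}\Gamma_n=\rho.$$

**Example 5.4** (a linear response). Let $f(x)=x_1+\cdots+x_n$ and $\theta=n/2$, so that $G=1$ and $J>0$. If $k\equiv i\pmod n$ with $0\le i<n$, then

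$$\Delta_k^2=n(1+3u)4^{-u},\qquad u=1-i/n.\tag{19}$$

In high dimension, CORPUS is therefore asymptotically almost optimal at the end of each sweep through the coordinates. It loses nearly the full factor $\rho$ about $61\%$ of the way through a sweep.

**Remark 5.5** (other input distributions). Suppose that each marginal of $\mu$ has a continuous positive density on $[0,1]$, and let $w$ be the joint density. The coordinatewise quantile map carries $\lambda$ to $\mu$ and boxes to boxes, and it preserves (3). Hence Theorems 5.2 and 5.3 hold for $\mu$ if CORPUS bisects at conditional medians and $J$ is replaced by $\int_\Sigma w^{(n-1)/n}G\,d\sigma$.

## 6. OUTLOOK

### 6.1. Fixed dimension and finite budgets

The results of Section 5 are asymptotic in $N$. Our proof gives neither a numerical value for $\sup_n\Gamma_n$ nor a rate for $\Gamma_n\to\rho$. The sharp constants in a fixed dimension remain open.

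### 6.2. Rougher responses and other inequalities

For $n=3$, the rate in (18) agrees with the rate $N^{-1/2}$ observed numerically in [1, (25)]. The impact model used there is not $C^1$ at the threshold, so Theorem 4.1 applies to it but Section 5 does not. We also do not know how the constants change if the inequalities of [6, 7] replace McDiarmid's.

## 7. CONCLUSIONS

For continuous responses, the convergence of CORPUS is controlled explicitly by the coordinatewise moduli of continuity. For uniform inputs and regular responses with $J>0$, no partition into as many boxes can asymptotically improve on CORPUS by more than a bounded factor. In high dimension, the loss that remains comes from rounding side lengths to powers of two, and it is less than $12.5\%$.

## APPENDIX A: PROOFS

Subtracting a constant from $f$, we take $\theta=0$.

### Proof of Proposition 3.1

Write $m=m_A$, $D=D_A$, $p=\mu[f\le0|A]$ and $b_A=b(m/D)$, so that $\operatorname{err}(A)=\mu(A)(b_A-p)$. Since $b_A\le1$,

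$$b_A-p\le b_A(1-p)\le\mu[0<f\le\delta|A]+\exp\Big(-\frac{2m_+^2+2(\delta-m)_+^2}{D^2}\Big).$$

As $m_++(\delta-m)_+\ge\delta$, this proves (5).

Next, $b_A-p\le e^{-2m^2/R^2}$. This is immediate if $m>0$. If $m\le0$, it follows from Theorem 2.1, because $b_A-p=\mu[f>0|A]$. Jensen's inequality and the variance bound give

$$\mathbb E[e^{-2f^2/R^2}|A]\ge e^{-2m^2/R^2-1/2},$$

and (6) follows.

Finally, (2) with $s=-4m_+/D^2$ gives $b_A\ge\mathbb E[e^{-4m_+f/D^2}|A]$. The integrand is at least $1$ where $f\le0$, so

$$b_A-p\ge\mathbb E\big[\mathbb 1_{[f>0]}\,e^{-4m_+f/D^2}\,\big|\,A\big].\tag{A1}$$

This holds for any box with $D>0$. On a mixed box, $m$ and $f$ are at most $\sqrt nD$ by (1), which proves (7). □

### Proof of Theorem 4.1

Let $A\in\mathscr A(k)$ be mixed. Its ancestors $A_0\supset\cdots\supset A_k=A$ are all mixed. Let $j_i$ be the direction chosen for $A_i$, and let $m_i$ be the number of earlier bisections in that direction along this chain. The $k+1$ pairs $(j_i,m_i)$ are distinct, and

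$$\max_j\mathscr D_j[f|A]\le\max_j\mathscr D_j[f|A_i]=\mathscr D_{j_i}[f|A_i]\le\omega_{j_i}(2^{-m_i}).$$

Hence every subdiameter on $A$ is at most $\tau_k$. Also $\mathscr D_j[f|A]\le\omega_j(1)$, so $D_A\le R_k$. Now sum (5) and (6) over the mixed boxes. □

### Proof of Corollary 4.2

Integration by parts in (10) gives $\operatorname{Err}(\mathscr A(k))\le\sqrt e\,c_0MR_k\le1.04MR_k$.

Put $\tau=2\bar L2^{-k/n}$. Once $\tau\le2\min_jL_j$, at most $\sum_j\log_2(2L_j/\tau)=k$ of the numbers $L_j2^{-m}$ exceed $\tau$. Thus $\tau_k\le\tau$ and $R_k\le\sqrt n\,\tau$. By (1), the mixed boxes of $\mathscr A(k)$ lie in $[|f|\le n\tau]$. Their number is $N_{k+1}-N_k$, which is therefore at most $2nM\bar L2^{k(n-1)/n}$. Summing this geometric series and using $2/(\sqrt2-1)<5$ proves (11).

If $L_j\le j^{-p}$, put $q=\tau_k^{-1/p}$. Counting the pairs with $j^{-p}2^{-m}\ge\tau_k$ gives

$$k+1\le\sum_{j\le q}\big(1+p\log_2(q/j)\big)\le(1+p/\log2)\,q.$$

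Moreover,

$$R_k^2\le\int_0^\infty\min\{x^{-2p},q^{-2p}\}\,dx=\frac{2p}{2p-1}\,q^{1-2p}.$$

The last assertion follows. □

### Preliminaries for Section 5

Let $(f,0)$ be regular, and let $L:=\max_j\sup_{\mathscr X}|\partial_jf|$. Estimates written with $O(\cdot)$ or $o(\cdot)$ may depend on $n$, $f$ and other fixed parameters. They are always uniform over the boxes and partitions concerned.

A *cut-off* is a continuous function $\chi:\mathscr X\to[0,1]$ whose support $\Omega$ is a compact subset of $\{x\in(0,1)^n:G(x)>0\}$. Expressions multiplied by $\chi$ are taken to be zero outside $\Omega$.

Where $G>0$, the surface $\Sigma$ is transverse to every hyperplane normal to a coordinate axis. Such hyperplanes are therefore null for $G\,d\sigma$. It follows that $J_\chi:=\int\chi G\,d\sigma$ can be made arbitrarily close to $J$.

Given a cut-off, fix $c,r\in(0,1)$ such that every $|\partial_jf|\ge c$ within supremum distance $r$ of $\Omega$. For fixed $T>0$ and small $\delta$, define the layer

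$$Y:=\{x\in\Omega:|f(x)|\le T\delta G(x)\}.$$

On an axis-parallel segment of length at most $r$ that meets $\Omega$, the function $f$ is monotone with slope at least $c$ in absolute value. Hence, for a constant $C_1$ independent of $\delta$,

$$\text{every axis-parallel line meets }Y\text{ in length at most }C_1\delta.\tag{A2}$$

Let $\kappa(y):=1/(1+y^2)$. For non-zero $a\in[0,\infty)^n$, let $W_a:=\sum_ja_jU_j$, where the $U_j$ are independent and uniform on $[-\frac12,\frac12]$. The gap in McDiarmid's inequality for the affine function $t+W_a$ is

$$g_a(t):=b(t/\|a\|)-\mathbb P[t+W_a\le0].$$

It satisfies $0\le g_a(t)\le\mathbb P[t+W_a>0]$.

**Lemma A.1** (thin layers). *Let $w\ge0$ and $u$ be continuous on $\mathscr X$, and let $\psi$ be piecewise continuous with $|\psi|=O(\kappa)$. If $w$ is supported in $(0,1)^n$ and $u>0$ on its support, then*

$$\lim_{\delta\to0}\frac1\delta\int_{\mathscr X}w\,\psi\Big(\frac f{\delta u}\Big)dx=\int_{\mathbb R}\psi\cdot\int_\Sigma wu\,d\sigma.$$

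*If $\psi\ge0$ and $u>0$ on $\mathscr X$, the upper limit is at most the right-hand side, with no condition on the support of $w$.*

*Proof.* The region away from $\Sigma$ contributes $O(\delta^2)$ to the integral. Near $\Sigma$, take a partition of unity and use $f$ as a local coordinate. Substitute $f=\delta y$ and apply dominated convergence. For the second statement, extend $w$ and $u$ slightly beyond $\mathscr X$, and use the same argument with continuous weights that decrease to $w\mathbb 1_{\mathscr X}$. □

**Lemma A.2** (boxes that are not mixed). *For small $\delta$, every safe or failing box $A$ satisfies $\lambda(A\cap Y)\le(4T\delta)^n/n!$.*

*Proof.* Changing the sign of $f$ if necessary, assume $f\ge0$ on $\bar A$. For $x\in A\cap Y$, choose a vertex $y$ of $\bar A$ with $\partial_jf(x)(x_j-y_j)\ge0$ for every $j$. Along the segment from $x$ to $y$, the function $f$ decreases at rate at least $c$ while the segment stays within distance $r$ of $x$. Since $f(x)=O(\delta)$ and $f\ge0$, we get $|x-y|=O(\delta)$. Therefore

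$$\sum_j|\partial_jf(y)|\,|x_j-y_j|=(1+o(1))\big(f(x)-f(y)\big)\le2T\delta G(y),$$

and $G(y)>0$. For each of the at most $2^n$ vertices that arise, this confines $x$ to a simplex of volume $(2T\delta)^n/n!$. □

**Lemma A.3** (linearization). *Fix $K$ and a continuous function $u$ that is positive on $\Omega$. Let $Q$ be a box with sides $0<h_j\le K\delta$, containing a point $x\in\Omega$ with $|f(x)|\le K\delta$. Set*

$$a_j=\frac{h_j|\partial_jf(x)|}{\delta u(x)},\qquad t=\frac{m_Q}{\delta u(x)}.$$

*For each bounded, uniformly continuous $\psi$, as $\delta\to0$,*

$$\mathbb E\big[\chi\psi(f/(\delta u))\,\big|\,Q\big]=\chi(x)\,\mathbb E\psi(t+W_a)+o(1),$$

$$\lambda[f>0|Q]=\mathbb P[t+W_a>0]+o(1).$$

*If $Q$ is mixed, then also $\operatorname{err}(Q)=\lambda(Q)(g_a(t)+o(1))$.*

*Proof.* On $Q$ we have $\partial_jf=(1+o(1))\partial_jf(x)$. Thus $D_Q=(1+o(1))\delta u(x)\|a\|$. Moreover, at a uniform random point of $Q$, the variable $f/(\delta u(x))$ differs from a copy of $t+W_a$ by $o(\|a\|)$, uniformly. The density of $W_a$ is at most $1/\|a\|_\infty\le\sqrt n/\|a\|$, which gives the second assertion.

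The third follows because $b((1+o(1))y)=b(y)+o(1)$ uniformly in $y$. The first follows from uniform continuity, since $a$ and $f/\delta$ are bounded on $Q$. □

**Lemma A.4** (a test function). *For each $\eta\in(0,\frac1{10})$ there are $T\ge1$, $\gamma\in(0,1)$ and a continuous function $\varphi$ supported in $[-T,T]$, all independent of $n$, such that $|\int\varphi-c_0|\le\eta$ and*

$$|\mathbb E\varphi(t+W_a)-g_a(t)|\le\eta\,\mathbb E\kappa(t+W_a)\qquad\text{for all }t\in\mathbb R\tag{A3}$$

*whenever $\|a\|_\infty\le\gamma$ and $|\|a\|-1|\le\gamma$.*

*Proof.* Let $Z$ be a centred Gaussian variable of variance $1/12$, and let $g(t)=b(t)-\mathbb P[t+Z\le0]$. By the symmetry of $Z$,

$$\int g=\int_0^\infty e^{-2t^2}dt=c_0.$$

We use the norm $\|h\|_*=\sup_t|h(t)|/\kappa(t)$.

Both $g$ and $g'$ have Gaussian decay, so $|g(t-y)-g(t)|\le C|y|(1+y^2)\kappa(t)$. Convolve $g$ with an approximate identity of real Schwartz functions whose Fourier transforms have compact support. The results converge to $g$ in $\|\cdot\|_*$.

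Each of these convolutions has a smooth, compactly supported Fourier transform. Dividing by the characteristic function of $Z$ shows that it equals $\mathbb E\varphi_0(\cdot+Z)$ for some Schwartz function $\varphi_0$. Gaussian convolution is bounded for $\|\cdot\|_*$, so truncating $\varphi_0$ gives a continuous, compactly supported $\varphi$ with

$$\|\mathbb E\varphi(\cdot+Z)-g\|_*\le\eta/4.$$

Integrating yields $|\int\varphi-c_0|\le\pi\eta/4\le\eta$.

Along any sequence with $\|a\|_\infty\to0$ and $\|a\|\to1$, Lindeberg's theorem gives $W_a\to Z$ in law. Hence $\mathbb E\varphi(\cdot+W_a)-g_a$ converges uniformly to $\mathbb E\varphi(\cdot+Z)-g$. By Theorem 2.1 these functions have a common Gaussian envelope, so they also converge in $\|\cdot\|_*$. For small $\gamma$, the left side of (A3) is therefore at most $\eta\kappa(t)/2$. Finally, Jensen's inequality gives

$$\mathbb E\kappa(t+W_a)\ge(1+t^2+\|a\|^2/12)^{-1}\ge\kappa(t)/2.\qquad\square$$

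The next lemma extends one side of (A3) to boxes of every shape.

**Lemma A.5** (arbitrary shapes). *With the notation of Lemma A.4, put $\psi=\varphi-\eta\kappa$ and $d=\lceil4/\gamma^2\rceil$. There is a constant $C_\eta>0$ such that, for all $n>d$, $a\in(0,\infty)^n$ and $t\in\mathbb R$,*

$$\mathbb E\psi(t+W_a)\le g_a(t)+\frac{v_n}{a_1\cdots a_n},\qquad v_n:=C_\eta\,n^{d-n/2}.\tag{A4}$$

*The last term may be omitted if at least $d$ of the $a_j$ exceed $1$.*

*Proof.* Call $j$ *long* if $a_j>\gamma$. Put $a_j'=a_j/\lceil a_j/\gamma\rceil$. Then $a_j'\in(\gamma/2,\gamma]$ for long $j$, and $a_j'=a_j$ otherwise.

*Case 1: $\|a'\|\ge1$.* This includes the case of $d$ or more long indices. Set coordinates of $a'$ to zero, one at a time, until $1\le\|a'\|\le1+\gamma$.

Subdividing the $j$th interval into equal pieces of length $a_j'$ shows that $W_a$ has the law of $W_{a'}+V$. Here $V$ is independent of $W_{a'}$ and is a sum of independent centred variables with ranges of length $a_j-a_j'$. When $a_j'=0$, the $j$th summand is a copy of $a_jU_j$.

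Now use the identity $b(y/D)=\inf_{s\ge0}e^{-sy+s^2D^2/8}$, Hoeffding's lemma [12], and the inequality $\|a'\|^2+\|a-a'\|^2\le\|a\|^2$. They give

$$\mathbb E\,b\Big(\frac{t+V}{\|a'\|}\Big)\le\inf_{s\ge0}e^{-st+s^2(\|a'\|^2+\|a-a'\|^2)/8}\le b\Big(\frac t{\|a\|}\Big).$$

Applying (A3) to $a'$ conditionally on $V$, we obtain

$$\mathbb E\psi(t+W_a)\le\mathbb Eg_{a'}(t+V)\le g_a(t).$$

*Case 2: $\|a'\|<1$.* There are $l<d$ long indices. Let $\Pi$ be the product of the remaining $a_j$. The inequality of arithmetic and geometric means gives

$$\Pi\le(n-l)^{-(n-l)/2}\le(en)^{d/2}n^{-n/2}.$$

Put $H=T+2e^4dT\|\varphi\|_\infty$ and $C_\eta=\|\varphi\|_\infty(H\sqrt e)^d$. We shall use

$$\mathbb E\psi(t+W_a)\le\|\varphi\|_\infty\,\mathbb P[|t+W_a|\le T].$$

If $\|a\|\le H\sqrt n$, then $a_1\cdots a_n\le(H\sqrt n)^d\Pi$, and (A4) follows.

Suppose instead that $\|a\|>H\sqrt n$. We may assume that $\mathbb P[|t+W_a|\le T]>0$. Then $t\le T+\frac12\sum_ja_j\le\sqrt n\|a\|$, and (A1) gives

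$$g_a(t)\ge e^{-4}\,\mathbb P[0<t+W_a\le H].$$

Realize $t+W_a$ as $S(y)=t+\sum_jy_j$ on the box $\prod_j[-a_j/2,a_j/2]$. Consider a point with $|S(y)|\le T$ and $y_j\le a_j/2-H$ for some long $j$. Within the box, the line through this point in direction $j$ meets $[|S|\le T]$ in length at most $2T$. It meets $[0<S\le H]$ in length at least $H-T$. By Fubini's theorem, all such points have total probability at most

$$\frac{2dT}{H-T}\,\mathbb P[0<S\le H]\le\frac{g_a(t)}{\|\varphi\|_\infty}.$$

The other points of $[|S|\le T]$ occupy volume at most $H^d\Pi$. This proves (A4). □

### Proof of (15), and the shape of the CORPUS boxes

For $a\in[0,\infty)^n$, let $F(a)$ be the infimum of $\|(2^{z_j}a_j)_j\|$ over $z\in\mathbb Z^n$ with $\sum_jz_j=0$. If a dyadic box has sides $h_j$ and volume $2^{-k}$, then

$$s_k\Delta_k(x)=F\big((h_j|\partial_jf(x)|)_j\big).$$

If some $a_j=0$, then $F(a)=0$. Otherwise the infimum is attained.

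Call a positive vector *balanced* if $\max_ja_j\le2\min_ja_j$. A minimizing vector is balanced, since otherwise halving its largest entry and doubling its smallest would reduce the norm. Conversely, if $q\le a_j\le2q$ for all $j$, then $a_j^2(4^z-1)\ge3q^2z$ for every integer $z$. Summing shows that $F(a)=\|a\|$ for balanced $a$. This also proves (19).

For balanced $a$, write $a_j^2=q^24^{u_j}$ with $u_j\in[0,1]$, and let $\bar u$ be the mean of the $u_j$. Since $4^{u_j}\le1+3u_j$,

$$1\le\frac{\|a\|^2}{n(a_1\cdots a_n)^{2/n}}\le(1+3\bar u)4^{-\bar u}\le\rho^2.$$

This proves (15). The function $F$ is homogeneous and non-decreasing in each variable, so it is continuous on $(0,\infty)^n$. Together with (15), this shows that $\Delta_k$ is continuous.

**Lemma A.6** (local shape). *Fix $\zeta>0$. Let $A\in\mathscr A(k)$ be mixed, with sides $h_j$ and with $\tau:=\max_j\mathscr D_j[f|A]\ge\zeta s_k$. For $x\in A$, put $a_j=h_j|\partial_jf(x)|$. As $k\to\infty$,*

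$$h_j=O(s_k),\qquad\max_ja_j\le(2+o(1))\min_ja_j,$$

$$D_A=(1+o(1))\|a\|=(1+o(1))s_k\Delta_k(x).$$

*Proof.* If direction $j$ has been bisected, let $A^j$ be the ancestor of $A$ at which this last happened. Its $j$th side is $2h_j$, and the splitting rule gives

$$2Lh_j\ge\mathscr D_j[f|A^j]\ge\tau.\tag{A5}$$

If direction $j$ has not been bisected, then $h_j=1$. In both cases $h_j/s_k$ is bounded below. Since $\prod_jh_j=s_k^n$, every $h_j=O(s_k)$. In particular, all the $A^j$ exist for large $k$.

Let $A^*=A^i$ be the largest of these nested boxes. All its subdiameters are at most $\mathscr D_i[f|A^i]=O(s_k)$. By (A5) and the mean value theorem, each $A^j\subseteq A^*$ contains a point at which $|\partial_jf|\ge\tau/(4h_j)$. This quantity is bounded below by a positive constant. By uniform continuity of $\partial_jf$, the subdiameter $\mathscr D_j[f|A^*]$ is then at least a positive constant times the $j$th side of $A^*$. So all the sides of $A^*$ are $O(s_k)$.

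It follows that $\nabla f=\nabla f(x)+o(1)$ on $A^*$. Hence

$$\mathscr D_j[f|A]=a_j+o(s_k),\qquad\mathscr D_j[f|A^j]=2a_j+o(s_k).$$

Now (A5) and $\tau\ge\zeta s_k$ give $\max_ja_j\le(2+o(1))\min_ja_j$ and $D_A=(1+o(1))\|a\|$. Thus $a$ is coordinatewise within a factor $1+o(1)$ of a balanced vector, and $\|a\|=(1+o(1))F(a)$. □

The mixed boxes excluded from the lemma have $D_A\le\sqrt n\,\zeta s_k$. Since $\zeta$ is arbitrary,

$$D_A\le s_k(\Delta_k(x)+o(1))\qquad\text{for all mixed }A\in\mathscr A(k)\text{ and }x\in A.\tag{A6}$$

Every mixed box has a side of length at least $s_k$. So, for large $k$, the lemma applies with $\zeta=c$ to every mixed box that meets $\Omega$.

### Proof of Proposition 5.1

Write $s=s_k$. By (1), (15) and (A6), the mixed boxes lie in $[|f|\le s(\rho nG+o(1))]$. By Lemma A.1, their total volume is at most $(2\rho nJ+o(1))s$. Thus

$$N_{k+1}-N_k\le(2\rho nJ+o(1))s^{1-n}.$$

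Summing over $k$ and using $2\rho/(\sqrt2-1)<6$ proves (17).

For (16), restrict $k$ to one residue class modulo $n$, so that $\Delta_k=\Delta$ is fixed. Take a cut-off $\chi$. In each mixed box choose a point $x_A$, lying in $\Omega$ if possible.

We first treat the part of the error weighted by $1-\chi$. By Lemma A.6, $\chi=\chi(x_A)+o(1)$ on every mixed box $A$. For each $\zeta>0$ and all large $k$, (6) and (A6) give

$$\sum_{A\text{ mixed}}(1-\chi(x_A))\operatorname{err}(A)\le\sqrt e\int_{\mathscr X}(1-\chi+\zeta)\exp\Big(-\frac{2f^2}{s^2(\Delta+\zeta)^2}\Big)dx.$$

Apply Lemma A.1 and let $\zeta\to0$:

$$\limsup_{k\to\infty}\frac1s\sum_{A\text{ mixed}}(1-\chi(x_A))\operatorname{err}(A)\le\sqrt{\frac{e\pi}2}\int_\Sigma(1-\chi)\Delta\,d\sigma.\tag{A7}$$

Taking $\chi=0$ and using (15) proves (16) with $\varepsilon_n=3$.

Now fix $\eta$, take $\varphi,T,\gamma$ from Lemma A.4, and suppose that $n>9/\gamma^2$. For a mixed box that meets $\Omega$, apply Lemma A.3 with $\delta=s$, $u=\Delta$ and $x=x_A$. By Lemma A.6, the normalized vector has $\|a\|=1+o(1)$ and $\|a\|_\infty\le(2+o(1))/\sqrt n$. So (A3) applies and gives

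$$\Big|\chi(x_A)\operatorname{err}(A)-\int_A\chi\varphi\Big(\frac f{s\Delta}\Big)\Big|\le\eta\int_A\chi\kappa\Big(\frac f{s\Delta}\Big)+o(1)\lambda(A).$$

The last terms sum to $o(s)$.

For the boxes that are not mixed, use Lemma A.2 with $T\rho\sqrt n$ in place of $T$, together with (17). Their total contribution to $\int\chi|\varphi(f/(s\Delta))|$ is at most

$$(6nJ+o(1))\,s\,\|\varphi\|_\infty\frac{(4T\rho\sqrt n)^n}{n!}\le(\eta J+o(1))s,$$

provided that $n$ exceeds a threshold depending only on $\eta$. Summing over all boxes and using Lemma A.1 and (15), we find

$$\limsup_{k\to\infty}\Big|\frac1s\sum_{A\text{ mixed}}\chi(x_A)\operatorname{err}(A)-c_0\int_\Sigma\chi\Delta\,d\sigma\Big|\le(1+\pi)\eta\rho\sqrt nJ+\eta J\le6\eta\sqrt nJ.$$

Combine this with (A7), and let $J_\chi\to J$. Then (16) holds with $\varepsilon_n=6\eta$ for all $n$ above a threshold that depends only on $\eta$. Since $\eta$ is arbitrary, we may take $\varepsilon_n\to0$. □

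### Proof of Theorem 5.2

*Lower bound in every dimension.* Take a cut-off with $J_\chi>0$, and integrate $\chi\mathbb 1_{(0,1]}(f/(\delta G))$ over a partition $\mathscr A$ with at most $N$ boxes. Use (7) on the mixed boxes and Lemma A.2 on the others. By Lemma A.1,

$$\delta J_\chi+o(\delta)\le e^{4n}\operatorname{Err}(\mathscr A)+N(4\delta)^n/n!.$$

Choose $\delta$ so that the last term equals $\delta J_\chi/2$. Letting $N\to\infty$ and then $J_\chi\to J$ proves the lower bound with some $\alpha_n>0$.

*Sharp lower bound.* Fix $\eta$ and take $\varphi,\psi,T,d,v_n$ from Lemmas A.4 and A.5. Let $n>d$ be so large that $\|\varphi\|_\infty(4T)^n/n!\le v_n$. This condition involves only $n$ and $\eta$. Put

$$\Psi:=\chi\,\psi\Big(\frac f{\delta G}\Big),\qquad\text{so that}\qquad\Psi\le\|\varphi\|_\infty\mathbb 1_Y.$$

We claim that, uniformly over all partitions $\mathscr A$,

$$\int_{\mathscr X}\Psi\le(1+\eta)\operatorname{Err}(\mathscr A)+2^dv_n\delta^n\,\#\mathscr A+o(\delta).\tag{A8}$$

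Only boxes of positive volume that meet $Y$ can contribute positively to the left side. Let $A$ be such a box, with sides $h_j$ and longest side $h$. Let $K$ be a large constant, chosen below independently of $A$ and $\delta$. There are four cases.

(i) *$A$ is not mixed.* Lemma A.2 gives $\int_A\Psi\le v_n\delta^n$.

(ii) *$A$ is mixed and $h\le2K\delta$.* Apply Lemma A.3 with $u=G$ at a point of $A\cap Y$. Then $a_1\cdots a_n=\lambda(A)/\delta^n$, so (A4) gives

$$\int_A\Psi\le\operatorname{err}(A)+v_n\delta^n+o(1)\lambda(A).$$

(iii) *$A$ is mixed, $h>2K\delta$ and $m_A>0$.* Take $x\in A\cap Y$, and let $A'$ be the part of $A$ within supremum distance $r$ of $x$. The sides of $A'$ are at least $rh_j$. On each segment of $A'$ parallel to the longest side of $A$, the function $f$ is monotone with slope at least $c$ in absolute value. The mean of $|f|$ on that segment is thus at least $crh/4$. Hence

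$$\mathbb E[|f|\,|A]\ge cr^{n+1}h/4.$$

Since $m_A>0$, the positive part of $f$ accounts for at least half of this mean. Since $A$ is mixed, $f\le nLh$ on $A$. So $\lambda[f>0|A]\ge cr^{n+1}/(8nL)$. By (7), $\operatorname{err}(A)/\lambda(A)$ is bounded below by a positive constant independent of $K$.

On the other hand, (A2) gives $\lambda(A\cap Y)\le C_1\lambda(A)/(2K)$. For large $K$, therefore, $\int_A\Psi\le\operatorname{err}(A)$.

(iv) *$A$ is mixed, $h>2K\delta$ and $m_A\le0$.* Now $\operatorname{err}(A)=\lambda(A\cap[f>0])$. Let $I=\{j:h_j>2K\delta\}$. Form $2^{|I|}$ disjoint corner boxes $Q\subset A$ by keeping, for each $j\in I$, one of the two end intervals of length $K\delta$.

A point of $A\cap Y$ outside these corners can be moved within $A$ by any distance less than $K\delta$, along some axis $j\in I$, in the direction in which $f$ increases. If $K\ge2TL/c$ and $K\delta\le r$, the corresponding line meets $A\cap[f>0]$ in length at least $K\delta/2$. By (A2) and Fubini's theorem, these points have volume at most $(2nC_1/K)\operatorname{err}(A)$. For large $K$, they contribute at most $\eta\operatorname{err}(A)$ to $\int_A\Psi$.

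For a corner $Q$ that meets $Y$, Lemmas A.3 and A.5 and the bound $g_a(t)\le\mathbb P[t+W_a>0]$ give

$$\int_Q\Psi\le\lambda(Q\cap[f>0])+v_n\delta^n+o(1)\lambda(Q).$$

If $K>L/c$, then $a_j>1$ for every $j\in I$. So the term $v_n\delta^n$ is absent when $|I|\ge d$, and otherwise it occurs at most $2^d$ times. The terms $\lambda(Q\cap[f>0])$ sum to at most $\operatorname{err}(A)$.

In cases (ii) and (iv), the terms $o(1)\lambda(\cdot)$ belong to disjoint boxes on which $|f|=O(\delta)$. By Lemma A.1 they sum to $o(\delta)$. This proves (A8).

Since $\int\psi\ge c_0-5\eta$, Lemma A.1 shows that the left side of (A8) is at least $(c_0-5\eta)J_\chi\delta+o(\delta)$. For $\#\mathscr A\le N$, define $\delta$ by $2^dv_nN\delta^{n-1}=\eta J_\chi$. Letting $N\to\infty$ and then $J_\chi\to J$ gives

$$\liminf_{N\to\infty}N^{1/(n-1)}\operatorname{Opt}(N)\ge\frac{c_0-6\eta}{1+\eta}\Big(\frac\eta{2^dv_n}\Big)^{1/(n-1)}J^{n/(n-1)}.$$

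For fixed $\eta$, the middle factor is $(1+o(1))\sqrt n$ as $n\to\infty$. Hence the largest valid constants $\alpha_n$ satisfy $\liminf_n\alpha_n\ge c_0$.

*Upper bound.* We first rescale Proposition 5.1 to a box $B\subseteq\mathscr X$ with sides $h_j$. Run CORPUS on $B$ for $mn$ iterations, and put

$$s_B=2^{-m}\lambda(B)^{1/n},\qquad J_B=\int_{\Sigma\cap B}G\,d\sigma,\qquad\Delta^B=\frac{F\big((h_j|\partial_jf|)_j\big)}{\lambda(B)^{1/n}}.$$

As $m\to\infty$, this produces at most $(6nJ_B+o(1))s_B^{1-n}$ boxes. Their total error is at most

$$s_B\Big(c_0\int_{\Sigma\cap B}\Delta^B\,d\sigma+\varepsilon_n\sqrt n\,J_B+o(1)\Big).$$

Since $f$ is continuous, it does not matter which faces belong to $B$.

Fix $\eta>0$ and divide $\mathscr X$ into equal cubes of side $\ell$. Call a cube *good* if each $|\partial_jf|$ is positive on it and varies by a factor of at most $1+\eta$. For small $\ell$, the other cubes carry at most $\eta J$ of the measure $G\,d\sigma$.

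Let $P$ be an integer. Cut a good cube with centre $x_0$ into $\lceil P|\partial_jf(x_0)|/G(x_0)\rceil$ equal parts in each direction $j$. Cut every other cube into $P$ equal parts in each direction. There is an integer $P_0\ge1/\eta$ such that, for $P\ge P_0$, all the pieces satisfy

$$\frac\ell{(1+\eta)P}\le\lambda(B)^{1/n}\le\frac\ell P,$$

and, on the pieces of good cubes, the numbers $h_j|\partial_jf(x)|$ lie within a factor $(1+\eta)^3$ of one another. On those pieces $\Delta^B\le(1+\eta)^3\sqrt nG$. On the others $\Delta^B\le\rho\sqrt nG$.

Run $mn$ iterations on every piece, and put $s=2^{-m}\ell/P$. Since $\rho c_0<1$, the resulting partition satisfies

$$\operatorname{Err}(\mathscr A)\le\big((1+\eta)^3c_0+\varepsilon_n+\eta+o(1)\big)\sqrt nJs,$$

$$\#\mathscr A\le\big(6n(1+\eta)^{n-1}J+o(1)\big)s^{1-n}.$$

Let $P$ range over the finitely many integers in $[P_0,2P_0]$, and let $m$ range over $\mathbb N$. Consecutive values of $s$ then differ by a factor of at most $1+\eta$. So, for every large $N$, one of these partitions has at most $N$ boxes and

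$$s\le(1+\eta)^2\big((6nJ+o(1))/N\big)^{1/(n-1)}.$$

Letting $N\to\infty$ and then $\eta\to0$ proves the upper bound with

$$\alpha_n'=(c_0+\varepsilon_n)(6n)^{1/(n-1)}.$$

These constants tend to $c_0$. Since $\alpha_n\le\alpha_n'$, also $\alpha_n\to c_0$. □

### Proof of Theorem 5.3

By Theorem 5.2 and monotonicity, $\operatorname{Opt}(N)>0$ for every $N$. As $\operatorname{Err}(\mathscr A(k))\to0$, it follows that $N_k\to\infty$. Combining (15)–(18) gives

$$\Gamma_n\le\frac{(\rho c_0+\varepsilon_n)(6n)^{1/(n-1)}}{\alpha_n}.$$

The right-hand side is finite for every $n$ and tends to $\rho$. Hence $\sup_n\Gamma_n<\infty$ and $\limsup_n\Gamma_n\le\rho$.

For the converse, take the response of Example 5.4. By (13) and (19), there is a residue class of $k$ on which $\Delta_k=\rho_n\sqrt n$, where $\rho_n\to\rho$. Along this class, (16) gives

$$\liminf_k\operatorname{Err}(\mathscr A(k))/s_k\ge(c_0\rho_n-\varepsilon_n)\sqrt nJ.$$

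Each mixed box has error at most its volume $s_k^n$, so $N_k\ge s_k^{-n}\operatorname{Err}(\mathscr A(k))$. For large $n$, this implies $\liminf_kN_ks_k^{n-1}\ge J$ along the same class. Therefore

$$\limsup_{k\to\infty}N_k^{1/(n-1)}\operatorname{Err}(\mathscr A(k))\ge(c_0\rho_n-\varepsilon_n)\Lambda.$$

The upper bound in (18) now yields $\Gamma_n\ge(c_0\rho_n-\varepsilon_n)/\alpha_n'$, which tends to $\rho$. □
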